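# Local Multiplicative Bias Correction with Unidentified and Constrained Local Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the local likelihood version of the asymmetric kernel density estimator of Hagmann and Scaillet, which multiplies a parametric start by a locally fitted correction. Their bias and variance formulas presuppose a unique and regular local solution. We remove this assumption. For bounded smooth local models in any dimension and a root-n first step, we derive the pointwise limit law and the convergence of its first two moments. The limit is a nearest point projection of a Gaussian vector. It exists along subsequences in general, and along the full sequence for analytic models and power bandwidths. On the line, at interior points and bandwidths of order $n^{-2/5}$, we obtain a necessary and sufficient condition for the original formulas among bounded models that have a free level and can match value and slope. We also treat log-polynomial corrections of starts with at most exponential decay. A log-quadratic fit keeps its first order bias wherever the logarithm of the true correction has positive curvature.

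*Key words and phrases:* semiparametric density estimation, asymmetric kernel, local likelihood, singular model, constrained estimation, loss distribution.

*JEL Classification:* C13, C14.

## 1 Introduction

Claim sizes and incomes are positive and heavily skewed, and simple parametric families describe them only roughly. Hagmann and Scaillet (2003), henceforth HS, proposed to fit such a family and repair it locally. Their local multiplicative bias correction (LMBC) combines the parametric start of Hjort and Glad (1995), the local likelihood of Hjort and Jones (1996) and Loader (1996), and the asymmetric kernels of Chen (2000) and Scaillet (2004).

Proposition 1 of HS concerns local models with at least two parameters. It gives a bias of the order of the smoothing parameter $b$, proportional to the curvature that the local model misses, and a variance equal to that of the uncorrected estimator. The derivation assumes that the local equations have a unique solution, and it inverts their Jacobian. This excludes mixtures, which are not identified, and models whose best fit lies on the edge of the parameter set. We shall see that the log-polynomial family in Example 2 of HS is often of the second kind.

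Later work on asymmetric kernels reduces the bias by other devices (Hirukawa and Sakudo 2014, Igarashi and Kakizawa 2020), treats several dimensions (Funke and Kawka 2015), or studies minimaxity (Ouimet 2026). The theory of local likelihood was developed by Hall and Tao (2002), Park, Kim and Jones (2002), Dovgal (2016), and Strähl, Ziegel and Dümbgen (2018). As far as we know, all of it concerns regular local solutions. The last paper, for instance, requires kernel tails that are at least as light as Gaussian ones, and the asymmetric kernels do not have such tails.

We give a theory that needs no identification, no rank condition and no interior solution. It assumes smoothness near the point of estimation and mild control of the tails, and it yields three kinds of results.

First, for bounded local models and a root-n first step, we find the limit law together with the limits of the actual mean and variance. Under an openness condition the law is explicit at every order of smoothness and in every dimension. The model may then be unbounded and the first step merely consistent, if only convergence in law is wanted. For analytic models the condition holds outside a null set of derivatives of the true correction.

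Second, we determine exactly when the conclusion of HS is true at an interior point, with $b$ of order $n^{-2/5}$. Take a bounded model that has a free level and can match the value and slope of the true correction. The conclusion holds if and only if all such matching fits have the same curvature. Otherwise the variance is strictly larger.

Third, for the usual starts, log-polynomial corrections can fail to give the higher order bias that HS anticipate for three or more parameters. With a gamma start and lognormal data, the log-quadratic fit has the same leading bias as the log-linear fit throughout the right tail. We give a simple repair.

Projection onto a limiting parameter set goes back to Chernoff (1954), and was developed by Geyer (1994) and Andrews (1999). Drton (2009) used real algebraic geometry to show that the limiting set exists in singular models. We borrow these ideas. The difference here is that each derivative is magnified at its own rate, so the relevant set is not a tangent cone and it carries the bias.

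Sections 2 and 3 describe the estimator and the kernels. The results and examples are in Section 4, and Section 5 discusses their limits. All proofs are placed in the appendix.

## 2 Local multiplicative bias correction

Let $X_1,\dots,X_n$ be independent with law $F$ and density $f$ on $\mathbf R_+^d=[0,\infty)^d$, and let $F_n$ be the empirical law. The local model is
$$
m_\theta(t)=f(t,\theta_1)\,r(t,\theta_2),\qquad \theta=(\theta_1,\theta_2)\in\Theta_1\times\Theta_2 .
$$
The start $f(\cdot,\theta_1)$ has a Euclidean parameter, estimated by some $\hat\theta_1\in\Theta_1$ with limit $\theta_1^0\in\Theta_1$. The set $\Theta_2$ is arbitrary. We write $f_0=f(\cdot,\theta_1^0)$, $r=f/f_0$ and $g=\log r$.

Given a kernel $K_n$, the local likelihood in Equation (4.1) of HS is
$$
L_n(\theta)=\int K_n\log m_\theta\,dF_n-\int K_n m_\theta\,dt . \tag{2.1}
$$
It equals $-\infty$ when the second integral diverges. Let $\hat\theta_2$ be any measurable maximizer of $L_n(\hat\theta_1,\cdot)$. A non-random tolerance $o(\varepsilon^2)$ is allowed, with $\varepsilon$ as in (4.1) below, and the choice is free if the supremum is infinite. The estimator is $\tilde f=m_{\hat\theta}$, evaluated at the point for which the kernel is designed.

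## 3 Asymmetric kernel methods

Fix $x\in\mathbf R_+^d$ and a scale $\sigma=\sigma_n\to0$ with $n\sigma^d\to\infty$. We estimate $f$ at $x_n=x+\sigma u_0\in\mathbf R_+^d$, for a fixed $u_0$. Only one property of the kernel is used.

**(K)** The $K_n$ are densities on $\mathbf R_+^d$. The functions $\kappa_n(u)=\sigma^dK_n(x+\sigma u)$ converge almost everywhere to a density $\kappa$, and $\kappa_n(u)\le Ce^{-c|u|}$ for large $n$, with $c>0$.

Appendix 6.1 verifies (K) in the following cases.

- *Interior points.* Here $d=1$, $x>0$, $u_0=0$ and $\kappa$ is the standard normal density $\phi$. We take $\sigma^2=xb$ for the two gamma kernels and the reciprocal inverse Gaussian kernel, and $\sigma^2=x^3b$ for the inverse Gaussian kernel.
- *Boundary points.* Here $d=1$, $x=0$, $\sigma=b$, and $\kappa$ is a gamma density. For the first gamma kernel it has shape $u_0+1$ and scale one.
- *Product gamma kernels.* Here all $x_i>0$, $u_0=0$, $\sigma^2=b$, and $\kappa$ is the $N(0,\Sigma)$ density with $\Sigma=\mathrm{diag}(x_1,\dots,x_d)$.

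## 4 Local multiplicative bias correction with a general local model

### 4.1 Description of the local model

Fix an integer $k\ge1$. Let $\mathcal P_k$ be the polynomials on $\mathbf R^d$ of degree at most $k$, with the inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ of $L^2(\kappa)$. For $P\in\mathcal P_k$, let $P^<$ be its part of degree below $k$ and $P^=$ its homogeneous part of degree $k$.

Let $U$ be the intersection of $\mathbf R_+^d$ with a ball centred at $x$. An *envelope* is a function $G\ge0$ such that $\int_{U^c}e^{-c|t|}G\,dF<\infty$ for some $c$. We assume the following throughout, together with (K).

**(M1)** The function $\log f$ is bounded on $U$ and has a Taylor expansion of degree $k$ at $x$, with remainder $o(|t-x|^k)$.

**(M2)** On $U$, each $\log m_\theta$ is $2k+1$ times continuously differentiable. Its derivatives of orders $k+1,\dots,2k+1$ are bounded uniformly in $\theta$. The Taylor polynomial of degree $k$ of $\log f(\cdot,\theta_1)$ at $x$ exists and is Lipschitz in $\theta_1$.

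Let $P_\theta\in\mathcal P_k$ be the Taylor polynomial of $\log(m_\theta/f)$ at $x$, in the variable $t-x$.

**(M3)** There is an envelope $G$ such that $\log m_\theta\le(1+\|P_\theta\|)G$ off $U$, for all $\theta$.

A set $T\subset\Theta_2$ is *bounded* if three conditions hold uniformly over $\Theta_1\times T$:

- $\|P_\theta\|$ is bounded;
- $|\log m_\theta|$ is dominated by an envelope off $U$;
- $\int_{U^c}e^{-c|t|}m_\theta\,dt$ is bounded for some $c$.

The model is bounded if $\Theta_2$ is. It is *analytic* if $\Theta_2$ is compact and semialgebraic, and the Taylor coefficients of $\log r(\cdot,\theta_2)$ at $x$, up to degree $k$, are real analytic on a neighbourhood of $\Theta_2$.

Two sets summarize the model:
$$
J=\text{closure of }\{P_{(\theta_1^0,\theta_2)}:\theta_2\in\Theta_2\},\qquad S=\{P\in J:P^<=0\}.
$$
Thus $S$ collects the errors in the derivatives of order $k$ among the fits that match all lower derivatives. When $d=1$ we identify $su^k/k!$ with the number $s$.

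### 4.2 Large sample properties

The relative size of the noise is $\delta=\{n\sigma^df(x)\}^{-1/2}$. Choose $\varepsilon=\varepsilon_n\to0$ such that
$$
\sigma^k=O(\varepsilon),\qquad \delta/\varepsilon\to\tau\in[0,\infty). \tag{4.1}
$$
If $\sigma$ is a constant times a power of $n$, we may take $\varepsilon$ to be a power of $\sigma$. Define
$$
\xi_n=\frac1\varepsilon\left\{\frac{\tilde f(x_n)}{f(x_n)}-1\right\},\qquad
\mathcal C_n=\{\varepsilon^{-1}P(\sigma\,\cdot):P\in J\}.
$$
Convergence of closed sets means pointwise convergence of their distance functions.

Let $Z$ be the centred Gaussian element of $\mathcal P_k$ with $\mathrm{Var}\langle Z,D\rangle=\int D^2\kappa^2$. For a nonempty closed $\mathcal C\subset\mathcal P_k$, let $\Pi_{\mathcal C}(z)$ be the point of $\mathcal C$ nearest to $z$. It is unique for almost every $z$ (Erdős 1945). Since $Z$ is nondegenerate, $\Pi_{\mathcal C}(\tau Z)$ is well defined for $\tau>0$. When $\tau=0$, we assume that the point nearest to the origin is unique.

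**Proposition 1** *Suppose that the model is bounded, $S\ne\emptyset$, and $E|\hat\theta_1-\theta_1^0|^2=O(1/n)$.*

*(a) Along any subsequence on which $\mathcal C_n\to\mathcal C$, the variable $\xi_n$ converges in law to $\xi=\Pi_{\mathcal C}(\tau Z)(u_0)$, and*
$$
\begin{aligned}
Bias\,\tilde f(x_n)&=\varepsilon f(x)\,E\xi+o(\varepsilon),\\
Var\,\tilde f(x_n)&=\varepsilon^2f(x)^2\,\mathrm{Var}\,\xi+o(\varepsilon^2).
\end{aligned}\tag{4.2}
$$

*(b) Every subsequence contains one on which $\mathcal C_n$ converges. If the model is analytic and $\varepsilon=\sigma^\rho$ with $0<\rho\le k$, the whole sequence $\mathcal C_n$ converges.*

The limit becomes explicit when the lower derivatives can be moved freely.

**(O)** The set $S$ is nonempty, and each $H$ in a dense subset of $S$ admits a bounded set $T\subset\Theta_2$ with the following property. Whenever $A_n\to0$ in $\mathcal P_{k-1}$, there are $\theta_{2,n}\in T$ such that $P^<_{(\theta_1^0,\theta_{2,n})}=A_n$ for large $n$ and $P^=_{(\theta_1^0,\theta_{2,n})}\to H$.

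For $d=1$, let $\pi_j$ be the monic orthogonal polynomials of $\kappa$, and put
$$
c_j=\frac{\pi_j(u_0)}{j!},\qquad Y_j=\frac{j!\,\langle Z,\pi_j\rangle}{\|\pi_j\|^2}.
$$
At an interior point, $c_{2i}=(-1/2)^i/i!$ and $c_{2i+1}=0$.

**Proposition 2** *Suppose that (O) holds, $\varepsilon=\sigma^k$, and $\hat\theta_1\to\theta_1^0$ in probability. The model need not be bounded. Then $\xi_n$ converges in law to $\xi=\Pi_{\mathcal C}(\tau Z)(u_0)$, with $\mathcal C=\mathcal P_{k-1}+S$. For $d=1$,*
$$
\xi=\tau\sum_{j<k}c_jY_j+c_k\,\mathrm{proj}_S(\tau Y_k), \tag{4.3}
$$
*where $\mathrm{proj}_S$ is the nearest point map of $S\subset\mathbf R$. If the assumptions of Proposition 1 also hold, so does (4.2).*

In (4.3) the number of parameters plays no role. Nor is (O) a serious restriction on the model.

**Proposition 3** *For every bounded analytic model there is a closed Lebesgue null set $\mathcal N\subset\mathcal P_{k-1}$, depending only on $x$, $k$ and the family $r(\cdot,\theta_2)$, with the following property. Condition (O) holds whenever $S\neq\emptyset$ and the Taylor polynomial of degree $k-1$ of $g$ at $x$ lies outside $\mathcal N$.*

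### 4.3 Special cases

We return to the four kernels at an interior point of the line. For even $k$, set
$$
V_k=\frac1{2\sqrt\pi}\sum_{0\le i,j<k/2}\frac{(2i+2j-1)!!}{4^{i+j}\,i!\,j!},\qquad (-1)!!=1 .
$$
So $V_2=1/(2\sqrt\pi)$ is the constant of the uncorrected estimator, and $V_4=\frac{27}{16}V_2$. These are the constants of the Gaussian-based kernels of Wand and Schucany (1990).

A model has a *free level* if $r(t,\theta_2)=e^a\tilde r(t,\vartheta)$, where $\tilde r(x,\vartheta)=1$ and, independently of $\vartheta$, the parameter $a$ ranges over a compact interval with $g(x)$ in its interior.

**Proposition 4** *Let $d=1$, $x>0$, $\varepsilon=\sigma^k$ and $\tau>0$.*

*(a) Let $k=2$, so that $b$ is of order $n^{-2/5}$. Suppose that the assumptions of Proposition 1 hold and that the model has a free level. If $S=\{s\}$, the estimator is asymptotically normal and*
$$
Bias\,\tilde f(x)=-\tfrac12\sigma^2sf(x)+o(b),\qquad Var\,\tilde f(x)\sim\frac{V_2f(x)}{n\sigma}. \tag{4.4}
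$$
*If $S$ has more than one point, then $\liminf n\sigma\,Var\,\tilde f(x)>V_2f(x)$.*

*(b) For every even $k$, the variable (4.3) satisfies $\mathrm{Var}\,\xi\ge\tau^2V_k$, with equality if and only if $S$ is a point. If $S$ is an interval, $\mathrm{Var}\,\xi\le\tau^2V_{k+2}$. The variable $\xi$ is normal if and only if $S$ is a point or the whole line.*

A fit that matches value and slope has $s=\{r^{(2)}(x,\theta_2)-r^{(2)}(x)\}/r(x)$. The bias in (4.4) is therefore
$$
\tfrac12\sigma^2f_0(x)\{r^{(2)}(x)-r^{(2)}(x,\theta_2)\}.
$$
With $\sigma^2=xb$ or $x^3b$, these are the four formulas in Proposition 1 of HS. Part (a) obtains them for the actual moments, without (O) or any rank condition, and shows that the remaining condition is necessary.

The equality of variances does not extend to the boundary, even for regular models. Take $x=u_0=0$, $k=2$, $S=\{s\}$ and $b$ of order $n^{-1/5}$, under the assumptions of Propositions 1 and 2. Then $\kappa(u)=e^{-u}$, $\pi_1=u-1$ and $\pi_2=u^2-4u+2$, so that $\xi=\tau\langle Z,2-u\rangle+s$. The variance is asymptotic to $\frac54f(0)/(nb)$, against $\frac12f(0)/(nb)$ for the uncorrected estimator.

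### 4.4 Examples

In all examples $x$ is an interior point and $\Theta_1$ is compact. The starts are densities that satisfy (M2), and $|\log f(\cdot,\theta_1)|$ has a common envelope. We also assume that they decay at most exponentially:
$$
\log f(t,\theta_1)\ge-C(1+|t|)\quad\text{when all } t_i\ge1 .
$$
Gamma, lognormal and Lomax starts qualify if $E(\log X)^2<\infty$.

#### 4.4.1 Log-polynomial corrections

Let $\log r(\cdot,\theta_2)$ range over all polynomials of degree at most $p\ge2$. The kernels have exponential tails, so (2.1) is $-\infty$ when a leading coefficient of degree at least two is positive. This hidden constraint is familiar in exponential families that are not steep (del Castillo 1994, Junk 1998). Here it can determine the bias.

A symmetric matrix $H$ is *copositive* if $v'Hv\ge0$ for all $v\in\mathbf R_+^d$. Let $\mathrm{CP}$ be the closed convex cone generated by the matrices $vv'$ with $v\in\mathbf R_+^d$, and let $\Pi_{\mathrm{CP}}$ be the projection onto it in the Frobenius norm.

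**Proposition 5** *Let $\hat\theta_1\to\theta_1^0$ in probability and $\varepsilon=\sigma^k$.*

*(a) If $d=1$ and $k=p$, then $\xi_n$ converges in law to*
$$
\tau\sum_{j<p}c_jY_j+c_p\min\{\tau Y_p,\,-g^{(p)}(x)\}.
$$

*(b) If $d=1$, $g^{(p)}(x)<0$ and $k=p+1$, then $\xi_n$ converges in law to the normal variable $\tau\sum_{j\le p}c_jY_j-c_{p+1}g^{(p+1)}(x)$.*

*(c) If $k=p=2$, the kernel is a product gamma kernel and $nb^{2+d/2}\to\infty$, then*
$$
\frac1b\left\{\frac{\tilde f(x)}{f(x)}-1\right\}\to\frac12\,\mathrm{tr}\,\Pi_{\mathrm{CP}}\left(\Sigma^{1/2}\nabla^2g(x)\,\Sigma^{1/2}\right)
$$
*in probability. The limit is zero if and only if $-\nabla^2g(x)$ is copositive.*

Take $p$ even and $\tau=0$ in (a). The relative error is then $-c_p\sigma^p\max\{g^{(p)}(x),0\}+o_p(\sigma^p)$. Wherever $g^{(p)}(x)>0$, the last parameter brings no reduction of the leading bias.

**Example 1** For a gamma start with shape $\alpha$ and a true lognormal density with parameters $(\mu,v^2)$,
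$$
g^{(2)}(x)=x^{-2}\{\alpha+(\log x-\mu-1)/v^2\}.
$$
This is positive for $x>\exp(\mu+1-\alpha v^2)$. On that whole half-line, when $\tau=0$, the log-quadratic fit has the relative bias $\frac12\sigma^2g^{(2)}(x)$ of the log-linear fit.

**Example 2** A fixed damping term removes the constraint. Let
$$
r(t,\theta_2)=\exp\{A(t-x)-|t-x|^{2M}\},\qquad A\in\mathcal P_{k-1},\quad 2M>k .
$$
Any bounded set of coefficients is bounded in our sense. So (O) holds, and $S$ is the single point given by the Taylor term of degree $k$ of $-g$. The estimator is positive and, for $\tau>0$, asymptotically normal at the rate $n^{-k/(2k+d)}$. For $d=1$ and even $k$, its limit law has bias $-c_k\sigma^kg^{(k)}(x)f(x)$ and variance $V_kf(x)/(n\sigma)$.

We may also add a term of degree $k$ whose coefficient ranges over a nonempty closed set. This produces any nonempty closed $S$, so every law of the form (4.3) occurs.

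#### 4.4.2 Corrections that are not identified

Here $d=1$, $k=2$, $\tau>0$, the level $a$ is free, and the first step is as in Proposition 1.

**Example 3** Consider the mixture
$$
r(t,\theta_2)=e^a\{we^{\lambda_1(t-x)}+(1-w)e^{\lambda_2(t-x)}\},\qquad w\in[0,1],\quad|\lambda_i|\le\Lambda .
$$
The slope and curvature of its logarithm at $x$ are the mean and variance of a two-point law on $[-\Lambda,\Lambda]$. If $|g^{(1)}(x)|<\Lambda$, then (O) holds with
$$
S=\left[-g^{(2)}(x),\ \Lambda^2-g^{(1)}(x)^2-g^{(2)}(x)\right].
$$
The limit is not normal. Its variance exceeds that of the uncorrected estimator, by a factor of at most $27/16$.

**Example 4** Two parameters are enough for the variance to increase. Let
$$
r(t,\theta_2)=e^a\,\frac{2+\cos(t-x+\varphi)}{2+\cos\varphi},
$$
a periodic correction of the kind that heaping at round amounts suggests. Its logarithmic slope at $x$ is $-\sin\varphi/(2+\cos\varphi)$. If $|g^{(1)}(x)|<1/\sqrt3$, exactly two phases match this slope, and their logarithmic curvatures have opposite signs. Hence $S$ has two points and (4.4) fails.

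## 5 Concluding remarks

Under our assumptions, the behaviour of LMBC at a point is governed by the set of Taylor polynomials that the local model can produce. Proposition 1 of HS is the case where this set leaves a single choice of curvature.

The results have limits. They concern the likelihood criterion, and not the general weight functions that HS also allow. They are pointwise statements for a fixed density and make no minimax claim. For odd $k$ at an interior point of the line, (4.3) shows that the bias of order $\sigma^k$ vanishes, but it does not give the next term. For unbounded models we prove convergence in law only.

## 6 Appendix

### 6.1 The kernels

Put $t=x+\sigma u$. A gamma kernel with mode $y\in\{x,x-b\}$ satisfies
$$
K(t)=K(y)\exp\left\{-b^{-1}\int_y^t(1-y/s)\,ds\right\}.
$$
Stirling's formula gives $\sigma K(y)\to(2\pi)^{-1/2}$. The exponent tends to $-u^2/2$ and is at most $-(t-y)^2/\{2b\max(t,y)\}$.

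For the inverse Gaussian and reciprocal inverse Gaussian kernels, $\sqrt{2\pi}\,\kappa_n(u)$ equals
$$
(x/t)^{3/2}e^{-u^2x/(2t)}\qquad\text{and}\qquad(x/t)^{1/2}e^{-(u+b/\sigma)^2x/(2t)},
$$
respectively. For small $b$ we have $t\le x(1+|u|)$, so all these exponents are at most $C-c|u|$. When $t<x/2$, the value of $|u|$ is large, and half of the exponent absorbs the power of $x/t$. This proves (K) in the interior, and hence for products. At the boundary $\kappa_n=\kappa$ is a gamma density with shape at least one.

### 6.2 Expansion of the local likelihood

Write $D_\theta=\varepsilon^{-1}P_\theta(\sigma\,\cdot)$. On $U$, let $d_\theta=\log(m_\theta/f)$, and let $\rho_\theta$ be $\log m_\theta$ minus its Taylor polynomial of degree $k$. By (M1), (M2) and (4.1),
$$
d_\theta(x+\sigma u)=\varepsilon\{D_\theta(u)+e_\theta(u)\},\qquad|e_\theta(u)|\le|u|^k\omega(\sigma|u|), \tag{6.1}
$$
where $\omega$ is bounded, does not depend on $\theta$, and tends to zero at zero.

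Let $\Psi(y)=e^y-1-y$. Up to a term free of $\theta$, the criterion $L_n(\theta)/\{f(x)\varepsilon^2\}$ equals
$$
\ell_n(\theta)=\langle Z_n,D_\theta\rangle-Q_n(\theta)+R_n(\theta)+N_n(\theta), \tag{6.2}
$$
where
$$
\begin{aligned}
\langle Z_n,D\rangle&=\frac1{f(x)\varepsilon}\int_UK_n(t)\,D\left(\frac{t-x}\sigma\right)d(F_n-F)(t),\\
Q_n(\theta)&=\frac1{f(x)\varepsilon^2}\int_UK_n\Psi(d_\theta)\,dF,\\
R_n(\theta)&=\frac1{f(x)\varepsilon^2}\int_UK_n\rho_\theta\,d(F_n-F),\\
N_n(\theta)&=\frac1{f(x)\varepsilon^2}\left\{\int_{U^c}K_n\log m_\theta\,dF_n-\int_{U^c}K_nm_\theta\,dt\right\}.
\end{aligned}
$$
We treat these terms in turn.

*The term $Z_n$.* For a fixed polynomial $D$, the variable $W=(1_UK_n)(X_1)D((X_1-x)/\sigma)$ has $E|W|^j=O(\sigma^{-d(j-1)})$ by (K). Also $\sigma^dEW^2\to f(x)\int D^2\kappa^2$. Since $n\sigma^d\to\infty$, Lyapunov's theorem and the Cramér–Wold device give $Z_n\to\tau Z$ in law. The same moment bounds give $\sup_nE\|Z_n\|^4<\infty$.

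*The term $R_n$.* Expand $\rho_\theta$ into monomials of degrees $j=k+1,\dots,2k$ with bounded coefficients, plus a remainder $O(|t-x|^{2k+1})$. The integral of $1_UK_n$ times such a monomial against $F_n-F$ has standard deviation $O(\sigma^j\delta)=O(\sigma\varepsilon^2)$. We bound the remainder by its integral against $F_n+F$, which has mean $O(\sigma^{2k+1})=O(\sigma\varepsilon^2)$. Hence
$$
\sup_\theta|R_n(\theta)|\le\bar R_n,\qquad E\bar R_n\to0 . \tag{6.3}
$$

*The term $N_n$.* For any $A$ and $c$, condition (K) gives $K_n(t)\le\sigma^Ae^{-c|t|}$ off $U$, for large $n$. Moreover $\|P_\theta\|\le C\varepsilon\sigma^{-k}\|D_\theta\|$. In the upper bound we use (M3) and drop the second integral of $N_n$. For every bounded set $T$ we obtain
$$
N_n(\theta)\le\eta_n(1+\|D_\theta\|)\ \text{ for all }\theta,\qquad|N_n(\theta)|\le\eta_{n,T}\ \text{ on }\Theta_1\times T, \tag{6.4}
$$
where $E\eta_n\to0$ and $E\eta_{n,T}\to0$.

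*The term $Q_n$.* Fix a ball $B$ with $\int_B\kappa>0$. By convergence of the Gram matrices, $\int_BD^2\kappa_n\ge c\|D\|^2$ for all $D\in\mathcal P_k$ and large $n$. We also have $\Psi(y)\ge y^2/\{2(1+|y|)\}$. Restricting the integral to $x+\sigma B$ and using (6.1), we get, for large $n$,
$$
Q_n(\theta)\ge\frac{c\|D_\theta\|^2}{1+\varepsilon\|D_\theta\|}\qquad\text{whenever }\|D_\theta\|\ge1 . \tag{6.5}
$$
If $D_{\theta_n}\to D$, Fatou's lemma gives
$$
\liminf Q_n(\theta_n)\ge\tfrac12\|D\|^2 . \tag{6.6}
$$
On a bounded set $T$, the function $d_\theta$ is uniformly bounded on $U$, so $\Psi(d_\theta)\le Cd_\theta^2$. By dominated convergence,
$$
Q_n(\theta)\le C(1+\|D_\theta\|^2),\qquad Q_n(\theta_n)\to\tfrac12\|D\|^2\ \text{ if }D_{\theta_n}\to D, \tag{6.7}
$$
provided that the second components of the parameters lie in $T$.

**Lemma** *Let $\hat\theta_1-\theta_1^0=o_p(w_n)$ for some $0<w_n\le1$. Let $\mathcal C$ be nonempty and closed, with a countable dense subset $\mathcal C_0$, and attach a bounded set $T_D$ to each $D\in\mathcal C_0$. Suppose that for every non-random sequence with $\theta_{1,n}-\theta_1^0=o(w_n)$:*

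*(i) all cluster points of $D_{(\theta_{1,n},\theta_{2,n})}$ lie in $\mathcal C$, for every choice of $\theta_{2,n}\in\Theta_2$;*

*(ii) each $D\in\mathcal C_0$ is the limit of $D_{(\theta_{1,n},\theta_{2,n})}$ for some $\theta_{2,n}\in T_D$.*

*Then $D_{\hat\theta}\to\Pi_{\mathcal C}(\tau Z)$ and $\xi_n\to\Pi_{\mathcal C}(\tau Z)(u_0)$ in law.*

*Proof.* By the Skorokhod representation, we may realize the samples on one probability space so that, almost surely, $Z_n\to z=\tau Z$ while $(\hat\theta_1-\theta_1^0)/w_n$, $\bar R_n$, $\eta_n$ and the countably many $\eta_{n,T_D}$ tend to zero. Fix such an outcome at which $\Pi_{\mathcal C}(z)$ is unique, and put $\ell(D)=\langle z,D\rangle-\frac12\|D\|^2$.

By (6.2)–(6.5) there is a constant $C_0$ such that, for large $n$,
$$
\ell_n(\theta)\le1-\|D_\theta\|\qquad\text{whenever }\|D_\theta\|\ge C_0 .
$$
In particular the supremum of $\ell_n$ is finite. For $D\in\mathcal C_0$, the sequence in (ii) satisfies $\ell_n\to\ell(D)$, by (6.3), (6.4) and (6.7). Therefore $\liminf\ell_n(\hat\theta)\ge\sup_{\mathcal C}\ell$, and $D_{\hat\theta}$ is a bounded sequence.

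Any cluster point $D^*$ lies in $\mathcal C$ by (i). Along the corresponding subsequence, (6.3), (6.4) and (6.6) give $\limsup\ell_n(\hat\theta)\le\ell(D^*)$. So $D^*$ maximizes $\ell$ over $\mathcal C$, which means that $D^*=\Pi_{\mathcal C}(z)$. The claim on $\xi_n$ follows from (6.1). ∎

### 6.3 Proof of Proposition 1

(a) We have $n\varepsilon^2\ge cn\delta^2\to\infty$, and so
$$
\varepsilon^{-2}E|\hat\theta_1-\theta_1^0|^2\to0 . \tag{6.8}
$$
By (M2), replacing $\theta_1^0$ with $\theta_1$ changes $D_\theta$ by at most $C|\theta_1-\theta_1^0|/\varepsilon$. The convergence $\mathcal C_n\to\mathcal C$ thus gives (i) and (ii), with $w_n=\varepsilon$ and $T_D=\Theta_2$. The Lemma yields convergence in law.

For the moments, take $H\in S$. Since $\sigma^k\varepsilon^{-1}H\in\mathcal C_n$, there are $\theta_{2,n}$ with
$$
\|D_{(\hat\theta_1,\theta_{2,n})}\|\le C(1+|\hat\theta_1-\theta_1^0|/\varepsilon).
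$$
The model is bounded, so $\varepsilon\|D_\theta\|\le C$ for all $\theta$, and (6.5) becomes $Q_n(\theta)\ge c\|D_\theta\|^2-c$. Compare $\ell_n(\hat\theta)$ with $\ell_n(\hat\theta_1,\theta_{2,n})$, using (6.3), (6.4) and (6.7). This gives
$$
\|D_{\hat\theta}\|^2\le C\left(1+\|Z_n\|^2+\bar R_n+\eta_{n,\Theta_2}+\varepsilon^{-2}|\hat\theta_1-\theta_1^0|^2\right).
$$
The right side is uniformly integrable, because $\|Z_n\|^2$ is bounded in $L^2$ and the other random terms tend to zero in $L^1$. As $d_\theta$ is uniformly bounded, (6.1) gives $|\xi_n|\le C(1+\|D_{\hat\theta}\|)$. Hence $\xi_n^2$ is uniformly integrable, and (4.2) follows.

(b) The functions $\mathrm{dist}(\cdot,\mathcal C_n)$ are 1-Lipschitz, and they are bounded at the origin because $S\ne\emptyset$. The Arzelà–Ascoli theorem gives a convergent subsequence. In finite dimension its limit is the distance function of a nonempty closed set (Rockafellar and Wets 1998, Chapter 4).

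For analytic models we use the o-minimal structure $\mathbf R_{\mathrm{an},\exp}$; see van den Dries and Miller (1996). It contains restricted analytic functions and real powers, and is closed under first order definitions. Two of its properties are needed. A bounded definable function of one variable has one-sided limits. A definable set with empty interior has a Lebesgue null closure.

The set $J$ is definable, and hence so is
$$
\sigma\mapsto\mathrm{dist}\left(D,\{\sigma^{-\rho}P(\sigma\,\cdot):P\in J\}\right)
$$
for each $D$. This function is bounded near zero, so it has a limit there. ∎

### 6.4 Proof of Proposition 2

We apply the Lemma with $w_n=1$. Let $\theta_{1,n}\to\theta_1^0$. By (M2),
$$
P_{(\theta_{1,n},\theta_2)}=P_{(\theta_1^0,\theta_2)}+B_n,
$$
where $B_n\to0$ does not depend on $\theta_2$.

With $\varepsilon=\sigma^k$, the map $P\mapsto\sigma^{-k}P(\sigma\,\cdot)$ leaves $P^=$ unchanged and multiplies each lower coefficient by a negative power of $\sigma$. So if $D_{\theta_n}\to D$ along a subsequence, then $P_{\theta_n}\to D^=$ along it. Hence $D^=\in S$, which proves (i).

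Next take $A\in\mathcal P_{k-1}$ and $H$ as in (O). Apply (O) to $A_n=\sigma^kA(\cdot/\sigma)-B_n^<$, which tends to zero. The resulting parameters satisfy $D_{\theta_n}\to A+H$. This proves (ii).

Taking $\theta_{1,n}=\theta_1^0$ shows also that $\mathcal C_n\to\mathcal P_{k-1}+S$, so Proposition 1 applies when its assumptions hold.

For $d=1$ we have $Z=\sum_{j\le k}Y_j\pi_j/j!$, and $\mathcal C$ is the orthogonal sum of $\mathcal P_{k-1}$ and $\{s\pi_k/k!:s\in S\}$. Projecting and evaluating at $u_0$ gives (4.3). ∎

### 6.5 Proof of Proposition 3

We use an argument of Fort (1951). Let $J^*$ be the compact definable set of Taylor polynomials of $\log r(\cdot,\theta_2)$. Put
$$
\mathcal A=\{P^<:P\in J^*\},\qquad S^*(A)=\{P^=:P\in J^*,\ P^<=A\}.
$$
Call $A\in\mathcal A$ *good* if it is interior to $\mathcal A$ and $\mathrm{dist}(H,S^*(A'))\to0$ as $A'\to A$, for all $H\in S^*(A)$. If the Taylor polynomial of degree $k-1$ of $g$ is good, then (O) holds with $T=\Theta_2$. If $S\ne\emptyset$, this polynomial lies in $\mathcal A$.

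For fixed $H$, the function $A\mapsto\mathrm{dist}(H,S^*(A))$ is lower semicontinuous on $\mathcal A$, since $J^*$ is compact. On the interior of $\mathcal A$ it is therefore continuous outside a meagre set. Let $H$ run through a countable dense set. Distance functions are 1-Lipschitz in $H$, so every common point of continuity is good.

The boundary of the closed set $\mathcal A$ is nowhere dense. Thus the points of $\mathcal A$ that are not good form a meagre set. This set is definable and has empty interior, so its closure $\mathcal N$ is null. ∎

### 6.6 Proof of Proposition 4

Here the $\pi_j$ are the Hermite polynomials and $Y_j=\langle Z,\pi_j\rangle$. The Fourier transform of $c_{2i}\pi_{2i}\phi$ is $(y^2/2)^ie^{-y^2/2}/i!$. Parseval's identity gives
$$
\mathrm{Cov}(c_{2i}Y_{2i},c_{2j}Y_{2j})=\frac1{2\sqrt\pi}\,\frac{(2i+2j-1)!!}{4^{i+j}\,i!\,j!}>0 . \tag{6.9}
$$
By parity, $Y_1$ is independent of $(Y_0,Y_2)$.

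(a) Pass to a subsequence on which $\mathcal C_n\to\mathcal C$. The scaling argument of Section 6.4 shows that $S\subset\mathcal C\subset\mathcal P_1+S$. The free level makes $\mathcal C$ invariant under the addition of constants. Hence
$$
\mathcal C=\{a_0+a_1u+s\pi_2/2:\ a_0\in\mathbf R,\ (a_1,s)\in\mathcal C'\}
$$
for a closed set $\mathcal C'$ with $\{0\}\times S\subset\mathcal C'\subset\mathbf R\times S$. It follows that $\xi=\tau Y_0-\hat s/2$, where $(\hat a_1,\hat s)$ minimizes
$$
(a_1-\tau Y_1)^2+\tfrac12(s-\tau Y_2)^2
$$
over $\mathcal C'$.

If $S=\{s\}$, then $\xi=\tau Y_0-s/2$ along every such subsequence. Now (4.2) and (6.9) give (4.4).

In general, adding the two optimality inequalities for two values of $Y_2$ shows that $\hat s$ is nondecreasing in $Y_2$ for fixed $Y_1$. By (6.9), $E(Y_0\mid Y_1,Y_2)$ is a negative multiple of $Y_2$. Therefore $\mathrm{Cov}(Y_0,\hat s)\le0$, and
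$$
\mathrm{Var}\,\xi\ge\tau^2V_2+\tfrac14\mathrm{Var}\,\hat s .
$$
For each $s\in S$, the vector $\tau(Y_1,Y_2)$ falls with positive probability in any neighbourhood of $(0,s)\in\mathcal C'$, and then $\hat s$ is close to $s$. So $\mathrm{Var}\,\hat s>0$ if $S$ has two points. Applying this within a subsequence that attains the lower limit of $n\sigma\,Var\,\tilde f(x)$ proves the strict inequality.

(b) Put $W=c_kY_k$. By (6.9), the sum $\sum_{j<k}c_jY_j$ has variance $V_k$ and can be written as $\gamma W+W'$, where $\gamma>0$ and $W'$ is normal and independent of $W$. Thus
$$
\xi=\tau W'+\tau\gamma W+\chi(W),\qquad\chi(w)=c_k\,\mathrm{proj}_S(\tau w/c_k).
$$
The function $\chi$ is nondecreasing, so $\mathrm{Var}\,\xi\ge\tau^2V_k+\mathrm{Var}\,\chi(W)$. The last term vanishes exactly when $S$ is a point, and then equality holds.

If $S$ is an interval, $w\mapsto\tau\gamma w+\chi(w)$ is Lipschitz with constant $\tau(\gamma+1)$. Hence
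$$
\mathrm{Var}\,\xi\le\tau^2\,\mathrm{Var}\{W'+(\gamma+1)W\}=\tau^2V_{k+2}.
$$

Finally, suppose that $\xi$ is normal. By Cramér's theorem, independent summands of a normal variable are normal, so $\tau\gamma W+\chi(W)$ is normal. An increasing function that maps one normal law to another is affine almost everywhere. So $\mathrm{proj}_S$ is affine almost everywhere, and the closed set $S$ is a point or the line. The converse is immediate. ∎

### 6.7 Proof of Proposition 5

Since $p\le k$, the polynomial correction contributes nothing to the derivatives in (M2). Its coefficients are at most $C(1+\|P_\theta\|)$, so (M3) holds with a polynomial added to the envelope of the start.

(a) Each kernel is bounded below by an exponential function for large $t$, and so is the start. A polynomial of degree at least two with positive leading coefficient therefore has $L_n=-\infty$. We delete these polynomials from $\Theta_2$, which does not change the estimator.

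The closure of what remains consists of the polynomials whose coefficient of degree $p$ is at most zero. Hence $S=(-\infty,-g^{(p)}(x)]$. Polynomials with coefficients bounded by $j$, and coefficient of degree $p$ at most $-1/j$, are uniformly bounded above on $[0,\infty)$. They form a bounded set in the sense of Section 4.1. This gives (O) for all interior points of $S$, and (4.3) applies.

(b) Make the same deletion. All polynomials of degree $p$ near the Taylor polynomial of $g$ lie in one of the bounded sets just described. So (O) holds with $S=\{-g^{(p+1)}(x)\}$, and (4.3) applies again.

(c) Let $H$ be the Hessian of the quadratic correction. If $-H$ is not copositive, the correction grows like $e^{c|t|^2}$ on an open cone inside $\mathbf R_+^d$, and $L_n=-\infty$. We delete these corrections. If $v'Hv\le-|v|^2/j$ on $\mathbf R_+^d$ and all coefficients are bounded, the corrections form a bounded set. Thus (O) holds with
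$$
S=\left\{\tfrac12u'(H-\nabla^2g(x))u:\ -H\text{ copositive}\right\}.
$$
This set is convex, and the condition on $b$ means that $\tau=0$.

The component of $\frac12u'Au$ orthogonal to $\mathcal P_1$ is $\frac12\{u'Au-\mathrm{tr}(A\Sigma)\}$. Its squared norm is $\frac12\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2$, and its value at zero is $-\frac12\mathrm{tr}(A\Sigma)$.

Let $\mathcal K$ be the cone of negatives of copositive matrices, and put $B=\Sigma^{1/2}\nabla^2g(x)\Sigma^{1/2}$. The cone $\mathcal K$ is invariant under positive diagonal scaling, and its polar is $\mathrm{CP}$. Moreau's decomposition states that $B=\Pi_{\mathcal K}B+\Pi_{\mathrm{CP}}B$. The optimal $A$ therefore satisfies
$$
\Sigma^{1/2}A\Sigma^{1/2}=\Pi_{\mathcal K}B-B=-\Pi_{\mathrm{CP}}B,
$$
and Proposition 2 gives the stated limit. Since $\Pi_{\mathrm{CP}}B$ is positive semidefinite, its trace vanishes exactly when $B\in\mathcal K$. ∎
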